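# The Worst-Case False Discovery Rate of the Screening and Ranking Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Screening and Ranking algorithm (SaRa) detects changes in a mean from the local maximizers of a moving difference with bandwidth $h$. Applying the Benjamini–Hochberg procedure at level $q$ to these maximizers, with P-values calibrated on pure noise, has been stated to control the false discovery rate (FDR) at level $q$. We show that it does not, and determine what it does guarantee. Take normal noise of known variance, fix $h\ge2$, and let $q\to0$. The largest FDR over all sample sizes and all signals with change points at least $L$ apart is of order $q\{\log(1/q)/\log\log(1/q)\}^{1/2}$ if $L<h$. It is asymptotic to an explicit multiple of $q\log\log(1/q)$ if $h\le L\le 3h-2$, and is of order $q$ if $L\ge 3h-1$. We find the corresponding orders for any known symmetric positive noise density satisfying a tail condition. For every $q$ and $h\ge2$, some contaminated normal noise and some signal give an FDR above $1/6$. When the noise law is known, a modification of the last step restores control at level $q$ for every signal.

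*Key words and phrases:* Benjamini–Hochberg procedure, change-point detection, false discovery rate, local maxima, screening and ranking algorithm.

## 1. Introduction

Locating shifts in the mean of a sequence is an old statistical problem, and studies of copy number variation have made it a large-scale one. The usual model is
$$Y_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the errors are i.i.d. and $\tau$ is a change point if $\beta_\tau=\theta_{\tau+1}-\theta_\tau\ne0$. When change points are numerous, the false discovery rate (FDR) of Benjamini and Hochberg (1995) is a natural measure of error.

Several approaches to the FDR are available in this setting. Li, Munk and Sieling (2016) use multiscale segmentation. Chen et al. (2023) and Wei et al. (2026) split the sample. Davis and Walther (2026) apply the procedure of Nguyen and Fithian (2025) to a fixed family of intervals. Schwartzman, Gavrilov and Adler (2011), and Cheng, He and Schwartzman (2020), apply the Benjamini–Hochberg (BH) procedure to the local extrema of a smoothed sequence, and prove asymptotic control for separated signals of growing strength.

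The Screening and Ranking algorithm (SaRa) of Niu and Zhang (2012) also works with local maximizers, but a position must beat all competitors in a window. Hao, Niu and Zhang (2013) took the window radius to be twice the bandwidth $h$, so that different maximizers use disjoint observations. They calibrated the maximizers on pure noise and applied BH at level $q$. Their Theorem 1 states that the FDR is then at most $q$, with no asymptotic qualification.

A window lets a change point eliminate maximizers at null positions nearby. This looks harmless, since it removes potential false positives. However, it also lowers the number of tests for which BH corrects. We ask how large the FDR can become in this way.

First, for normal noise and fixed $h\ge2$, we find the exact order of the worst-case FDR as $q\to0$, for every minimal spacing $L$ between change points. The ratio of the FDR to $q$ is bounded if and only if $L\ge3h-1$. Hao, Niu and Zhang assume $L\ge h$, so their Theorem 1 fails by an unbounded factor. For $h\le L\le3h-2$ we also find the leading constant.

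Second, we obtain the exact orders for symmetric noise with a positive density, under a tail condition. The inflation can be a power of $1/q$. No bound that vanishes with $q$ holds uniformly over contaminated normal laws.

Third, we show that a deterministic count removes the unbounded inflation. Combining it with the device of Nguyen and Fithian (2025) gives control at level $q$.

We know of no earlier valid finite-sample bound on the FDR of this form of the SaRa. Lei (2026) showed that correlation among normal test statistics can inflate the FDR of BH by an unbounded factor. The mechanism here is different: the dependence has finite range, and the inflation comes from the random number of tests.

Section 2 defines the procedure, and Section 3 gives two examples. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. False Discovery Rate of the SaRa

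### 2.1. The procedure

Call $j=h,\dots,n-h$ the *sites*, and set
$$Z_j=\sum_{i=1}^h(Y_{j+i}-Y_{j+1-i})=\mu_j+\xi_j,\qquad \mu_j=\sum_\tau\beta_\tau\,(h-|j-\tau|)_+ .\tag{2.1}$$
Here $\xi_j$ is the same contrast of the errors. A site $j$ is a *candidate*, with *height* $|Z_j|$, if $|Z_j|\ge|Z_k|$ for all sites $k$ with $|k-j|<2h$. Let $m$ be the number of candidates. Throughout we assume the following.

**(A1)** The errors have a known density that is symmetric and positive on $\mathbb R$.

Ties then have probability zero, so candidates are at least $2h$ apart. For a doubly infinite noise sequence and $u\ge0$, define
$$S(u)=\mathbf P(|\xi_0|\ge u),\qquad T(u)=\mathbf P\Big(\max_{1\le j\le2h}|\xi_j|\ge u\Big),$$
$$G(u)=\mathbf P\Big(|\xi_0|=\max_{|k|<2h}|\xi_k|\ge u\Big),\qquad \rho=G(0),\qquad \bar F(u)=G(u)/\rho .$$
The functions $S$, $T$ and $\bar F$ are continuous and decrease strictly from 1 to 0. The corrected P-value of a candidate is $\tilde p_j=\bar F(|Z_j|)$. This is the transform that Hao, Niu and Zhang (2013) compute from a long simulated noise sequence. Given $q\in(0,1)$, let
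$$R=\max\big\{0\le r\le m:\ \#\{j:\tilde p_j\le qr/m\}\ge r\big\},\tag{2.2}$$
and reject the $R$ candidates with $\tilde p_j\le qR/m$.

### 2.2. The worst case

A site is *flat* if no change point lies at distance less than $h$ from it. As in Definition 1 of Hao, Niu and Zhang (2013), a rejected site is a false positive exactly when it is flat. With $V$ the number of false positives, $\mathrm{FDR}=\mathrm E\{V/(R\vee1)\}$.

**Definition 1.** For a given bandwidth and noise law, $W_L(q)$ is the supremum of the FDR of (2.2) over all $n\ge2h$ and all $\boldsymbol\theta\in\mathbb R^n$ whose change points are at least $L$ apart.

## 3. Two Examples

Take $h=2$, so that each site competes with three neighbors on each side. Place jumps $x,-3x,9x,\dots$ four positions apart. Then $\mu/x$ reads
$$1,\ 2,\ 1,\ 0,\ -3,\ -6,\ -3,\ 0,\ 9,\ 18,\ 9,\ 0,\ \dots$$
Every entry has a competitor of larger absolute value. For large $x$, the whole stretch therefore adds about one candidate to $m$, at its top. Yet each zero is a flat site, and an extreme noise value there can still beat its competitors and be rejected. BH corrects for one test while a false positive can occur at many sites.

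If change points may be closer than $h$, linear growth suffices. Single elevated observations, with jumps $3i\Delta$ and $-(3i+1)\Delta$ placed every five positions, make $\mu/\Delta$ read
$$3,\ 2,\ -5,\ -4,\ 0,\ 6,\ 5,\ -8,\ -7,\ 0,\ 9,\ 8,\ -11,\ -10,\ 0,\ \dots$$
Many more flat sites now occur before the signal reaches the rejection threshold.

These examples locate the gap in the original argument, which takes the corrected P-value of a flat candidate to be uniform. Flatness restricts the signal only up to distance $h-1$, whereas candidacy is affected by change points up to distance $3h-2$.

## 4. Main Results

We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity for all small $q$. The bounds may depend on $h$, $L$ and the noise law.

### 4.1. Normal case

**Theorem 1.** *Let the errors be $\mathcal N(0,\sigma^2)$ with $\sigma$ known, and fix $h\ge2$ and $L\ge1$. As $q\to0$, the following hold.*

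*(a) If $L\le h-1$, then $W_L(q)\asymp q\,\{\log(1/q)/\log\log(1/q)\}^{1/2}$.*

*(b) If $h\le L\le3h-2$ and $g_0=\max(1,L-2h+1)$, then*
$$W_L(q)\sim\frac{\rho\,g_0}{\log\{h/(h-g_0)\}}\;q\log\log\frac1q .$$

*(c) If $L\ge3h-1$, then $W_L(q)\asymp q$.*

*The upper bound in (a) holds for all $n$, $h$ and $\boldsymbol\theta$, with an absolute constant and for $q$ below an absolute threshold.*

**Remark 1.** The lower bounds are obtained as $n\to\infty$ along a periodic sequence of jumps, chosen for the given $q$. They are not small-sample or boundary effects.

**Remark 2.** The bandwidth $h=L/2$, used in the sure coverage theorem of Hao, Niu and Zhang (2013), falls under (b). Lemma A.1 gives $1/60\le\rho h\le1/2$. Hence, for $h\le L\le2h$, the constant in (b) lies in $[1/120,1/2]$ whatever the bandwidth.

### 4.2. Beyond normality

Let $Q=S^{-1}$, and let $K(q)>1$ be the unique solution of
$$K\,Q(1/K)=Q(q).$$
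We use one tail condition.

**(A2)** $\limsup_{s\downarrow0}Q(s/2)/Q(s)<2$.

**Theorem 2.** *Assume* (A1) *and* (A2), *and fix $h\ge2$ and $L\ge1$. Then*
$$W_L(q)\asymp\begin{cases}qK(q),&L\le h-1,\\ q\log Q(q),&h\le L\le3h-2,\\ q,&L\ge3h-1.\end{cases}$$

For normal, Laplace and Student $t_\nu$ errors, $Q(s)$ is asymptotic to a multiple of $\{\log(1/s)\}^{1/2}$, $\log(1/s)$ and $s^{-1/\nu}$, respectively. This gives Table 1.

Table 1. Order of the worst-case FDR as $q\to0$, for fixed $h\ge2$.

| Noise | $L\le h-1$ | $h\le L\le3h-2$ | $L\ge3h-1$ |
|---|---|---|---|
| Normal | $q\{\log(1/q)/\log\log(1/q)\}^{1/2}$ | $q\log\log(1/q)$ | $q$ |
| Laplace | $q\log(1/q)/\log\log(1/q)$ | $q\log\log(1/q)$ | $q$ |
| $t_\nu$, $\nu>1$ | $q^{\nu/(\nu+1)}$ | $q\log(1/q)$ | $q$ |

The next result holds at any fixed level, such as $q=0.05$.

**Theorem 3.** *For every $h\ge2$ and $q\in(0,1)$, there are a noise law, which is a mixture of two centered normal laws, and a periodic sequence of jumps exactly $3h-2$ apart, for which the procedure* (2.2) *has $\liminf_{n\to\infty}\mathrm{FDR}>1/6$.*

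The procedure in Theorem 3 is calibrated with the true noise law, so the failure is not due to misspecification.

### 4.3. Restoring control

Divide the sites into $n_h=\lfloor n/(2h)\rfloor$ consecutive *blocks* of $2h$ sites, the last possibly shorter. Call a set $\mathcal C$ of candidates a *certificate* if their block indices differ pairwise by at least 3 and
$$T(|Z_j|)\le q|\mathcal C|/n_h\quad\text{for all }j\in\mathcal C .$$
Certificates of this kind are due to Nguyen and Fithian (2025).

**Theorem 4.** *Assume* (A1). *There is an absolute constant $C$ such that the following hold for all $n$, $h$, $q$ and $\boldsymbol\theta$.*

*(a) If a fraction $\alpha>0$ of the sites are at distance at least $3h$ from every change point, then* (2.2) *has $\mathrm{FDR}\le Cq/\alpha$.*

*(b) If the critical values $qr/m$ in* (2.2) *are replaced by $qr/(\rho n)$, then $\mathrm{FDR}\le Cq$.*

*(c) Rejecting the candidates that belong to some certificate gives $\mathrm{FDR}\le q$.*

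**Remark 3.** The rule in (c) agrees with the step-up rule based on $T(|Z_j|)$ and $qr/n_h$ whenever the rejections of the latter are at least $6h$ apart. For normal noise and fixed $h$, Lemmas A.1 and A.6 give $T(u)\sim2hG(u)$ as $u\to\infty$. Thus the new calibration is close to the original one when $m\approx\rho n$ and the threshold is high.

## 5. Discussion

Screening by local maximization makes the number of tests depend on the signal, and this can inflate the FDR without bound. By Theorem 4(a), large inflation requires change points near most of the sites. For normal noise the inflation also grows very slowly. Our results therefore do not conflict with the simulations of Hao, Niu and Zhang (2013), which used sparse signals and normal noise.

Three questions remain open. We have not found the constants in Theorem 1(a) and (c), so we do not know whether the FDR can exceed $q$ when $L\ge3h-1$. We have not determined whether it can exceed $q$ at conventional levels under normal noise. Finally, we have not treated calibration by an estimated noise law.

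## Appendix. Proofs

Let $M(y)$ be the number of candidates of height at least $y$, so $m=M(0)$. Write $U=Q(q)$. A *run* is a set of consecutive sites. We use two facts repeatedly.

- **Independence.** The values of $Z$ on sets of sites at mutual distance at least $2h$ are independent.
- **Enclosure.** Suppose $k$ lies strictly between two runs of at least $2h-1$ sites, and $|Z_k|$ exceeds $|Z|$ on both runs. Then the maximizer of $|Z|$ between the runs is a candidate of height at least $|Z_k|$.

Under (A2), $S(2x)\le S(x)/2$ for large $x$. Hence, for each $\lambda>1$ and large $x$,
$$\sum_{i\ge0}S(\lambda^ix)\le C_\lambda S(x).\tag{A.1}$$

### A.1. Three general lemmas

All constants in this subsection are absolute.

**Lemma A.1.** *We have $S(u)\le T(u)\le8S(u/2)$ and $T/30\le2hG\le T$. Consequently $1/30\le2h\rho\le1$ and $T/30\le\bar F\le30T$.*

*Proof.* Put $d_i=\varepsilon_{i+h}-\varepsilon_i$. Any $h$ consecutive $d_i$ are independent and symmetric. For $1\le j\le h$, $\xi_j$ is a backward partial sum of $d_{1-h},\dots,d_0$ plus a partial sum of $d_1,\dots,d_h$. Lévy's inequality gives $\mathbf P(\max_{1\le j\le h}|\xi_j|\ge u)\le4S(u/2)$, so $T(u)\le8S(u/2)$. Clearly $S\le T$.

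A block holds at most one candidate, so $2hG\le T$. For the reverse bound, let $p=T(u)$ and take seven consecutive blocks of pure noise. Four of them are independent. If $|\xi|$ reaches $u$ somewhere but in neither end block, enclosure gives a candidate of height at least $u$ in the middle five. Therefore
$$4p-6p^2\le1-(1-p)^4\le2p+10hG(u).$$
This gives $2hG(u)\ge p/5$ when $p\le1/6$. For larger $p$, monotonicity and continuity give $2hG(u)\ge1/30$. ∎

**Lemma A.2.** $\mathrm E\{1+M(y)\}^{-2}\le C\{1+\mathrm EM(y)\}^{-2}$.

*Proof.* Write $M(y)$ as a sum of indicators, one for each block. Those with indices congruent modulo 4 are independent. So $M(y)\ge X$, where $X$ is a sum of independent indicators with $\mathrm EX\ge\mathrm EM(y)/4$. Since $\mathrm Ez^X\le e^{-(1-z)\mathrm EX}$,
$$\mathrm E(1+X)^{-2}\le2\int_0^1(1-z)\,\mathrm Ez^X\,dz\le\min\{1,\,2(\mathrm EX)^{-2}\}.\qquad∎$$

Let $B$ be a set of flat sites of diameter less than $2h$. Let $w(B)$ be the probability that it contains a candidate. Its contribution to the FDR is
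$$\phi(B)=\mathrm E\big[\mathbf 1\{\text{a site of $B$ is rejected}\}/(R\vee1)\big].$$

**Lemma A.3.** *For every $y\ge0$,*
$$\text{(i)}\quad\phi(B)\le\frac{Cq}{1+\mathrm Em},\qquad\qquad\text{(ii)}\quad\phi(B)\le C\,\frac{w(B)+T(y)}{1+\mathrm EM(y)} .$$

*Proof.* We adapt the usual leave-one-out argument for BH by leaving out a neighborhood. Call a site *far* if its distance from $B$ is at least $6h$, and *near* otherwise. At most seven candidates are near. The far candidates and their heights are independent of the values of $Z$ within distance $2h-1$ of $B$.

Let $m'$, $M'(y)$ and $N'(t)$ count the far candidates, those of height at least $y$, and those with $\tilde p_j\le t$. For $1\le a\le b\le7$, put
$$r_{ab}=\max\Big\{r\ge1:\ a+N'\Big(\frac{qr}{m'+b}\Big)\ge r\Big\},\qquad t_{ab}=\frac{qr_{ab}}{m'+b}\le q .$$
Suppose $b$ candidates are near and $a\ge1$ of them are rejected. Then $R=a+N'(qR/m)$, so $r_{ab}\ge R$. Those $a$ candidates therefore have P-values at most $t_{ab}$, and (2.2) gives $R\ge r_{ab}$. Thus $R=r_{ab}$, and
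$$\frac{\mathbf 1\{\text{a site of $B$ is rejected}\}}{R\vee1}\le\sum_{a,b}\frac{\mathbf 1\{\bar F(\max_B|\xi|)\le t_{ab}\}}{r_{ab}} .\tag{A.2}$$
Given the far candidates and their heights, the $(a,b)$ term has mean at most $30q/(m'+b)$ by Lemma A.1. Since $1+M(y)\le8\{1+M'(y)\}$, Lemma A.2 proves (i).

For (ii), suppose a site of $B$ is rejected. If $qR/m\ge\bar F(y)$, then $R\ge1+M'(y)$. By independence, this case contributes at most $w(B)\,\mathrm E\{1+M'(y)\}^{-1}$.

If $qR/m<\bar F(y)$, the rejected site has height above $y$, so $M(y)\ge1+M'(y)$. Also $qM(y)/m<\bar F(y)$, since otherwise (2.2) would give $R\ge M(y)$ and hence $qR/m\ge\bar F(y)$. Therefore
$$\frac q{m'+b}<\frac{\bar F(y)}{1+M'(y)} .$$
For each $b$ this event depends only on the far candidates. Inserting its indicator in (A.2) bounds this case by $C\bar F(y)\,\mathrm E\{1+M'(y)\}^{-1}$. Lemmas A.1 and A.2 complete the proof. ∎

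### A.2. The upper bound for arbitrary spacing

Define $\kappa(x)\ge1$ by $\kappa Q(1/\kappa)=x$. Then $K(q)=\kappa(U)$, and $\kappa(\lambda x)\le\lambda\kappa(x)$ for $\lambda\ge1$. The *level* of a block is the maximum of $|\mu|$ on it.

**Lemma A.4.** *At most $C\kappa(x)\{1+\mathrm EM(y)\}$ blocks have their level in $[y,x]$.*

*Proof.* From these blocks, discard the last and retain every second one. The retained blocks are of full length and independent. Put $v=2Q(1/16)$, so that $T(v)\le1/2$.

Consider three successive retained blocks whose outer levels exceed the middle level by at most $\Delta\ge0$. With probability at least $S(v+\Delta)/8$, we have $|\xi|<v$ on both outer blocks, while the noise adds at least $v+\Delta$ to the largest $|\mu_k|$ of the middle block. Enclosure then gives a candidate of height at least $y$ between the outer blocks.

Choose an integer $\ell$ with $\kappa(x)\le\ell\le C\kappa(x)$ and $Q(1/\ell)\ge2v$. Split the retained blocks into successive groups of $6\ell+2$. If some interior level of a group is at least as large as both its neighbors, take $\Delta=0$. The group then contributes at least $S(v)/8$ to $\mathrm EM(y)$.

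Otherwise the levels in the group first decrease and then increase, so their total variation is at most $2x$. Take $\Delta=Q(1/\ell)/2$. Since $x\le2\ell\Delta$, at most $4\ell$ increments exceed $\Delta$ in absolute value. Each of them disqualifies only its lower endpoint as a middle block. So at least $2\ell$ interior blocks qualify, and $\ell$ of these have the same parity and give disjoint enclosures. The group contributes at least $\ell S(v+\Delta)/8\ge1/8$.

Every complete group thus contributes a positive constant to $\mathrm EM(y)$, which proves the lemma. ∎

By (A2), there is $A\in(1,2)$ such that $Q(s/2)\le AQ(s)$ for all $s\le q$, once $q$ is small. Put $x_i=4Q(2^{-i}q)$, so that $\kappa(x_i)\le4A^iK(q)$. Apply Lemma A.3 to the set $B$ of flat sites in each block.

By part (i) and Lemma A.4, the blocks of level at most $x_0$ contribute at most $CqK(q)$.

A block of level $H$ can hold a flat candidate only if $|\xi|$ reaches $H/2$ on it. So for $x_{i-1}<H\le x_i$,
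$$w(B)+T(x_{i-1})\le16S(x_{i-1}/4)=32\cdot2^{-i}q .$$
By part (ii) with $y=x_{i-1}$ and Lemma A.4, these blocks contribute at most $C(A/2)^iqK(q)$. Summing over $i$ gives $\mathrm{FDR}\le CqK(q)$.

The constants, the threshold for $q$, and $K(q)$ depend only on $S$ up to scale. For normal noise they are therefore free of $h$ and $\sigma$.

### A.3. The upper bounds for $L\ge h$

From now on constants may depend on $h$, $L$ and the noise law.

**Lemma A.5.** *Let $k$ lie strictly between two runs of $2h-1$ sites on which $|\mu|\le|\mu_k|+x$, where $x\ge0$. With probability at least $c(x)>0$, a candidate of height at least $|\mu_k|$ lies between the runs.*

*Proof.* Write $\xi_l=\langle\psi_l,\varepsilon\rangle$. Then $\|\psi_k\|^2=2h$ and $|\langle\psi_k,\psi_l\rangle|\le2h-1$ for $l\ne k$. By symmetry assume $\mu_k\ge0$, and put $z=x+4h+1$. Fewer than $10h$ errors enter $\xi$ at $k$ and on the runs. With probability at least $c(x)$, each is within 1 of the corresponding coordinate of $z\psi_k$. Then $\xi_k\ge2hz-2h$, and $|\xi_l|\le(2h-1)z+2h<\xi_k-x$ on the runs. Enclosure applies. ∎

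We now apply Lemma A.3 to single sites. By part (i), any set of at most $C(1+\mathrm Em)$ flat sites contributes $O(q)$ to the FDR. We call such a set *negligible*.

A flat site with $\mu=0$ at all its competitors is a candidate with probability at least $\rho$. These sites number at most $\mathrm Em/\rho$ and are negligible. Each constant segment of $\boldsymbol\theta$ has at most $4h$ other flat sites.

A *gap* is an interval $[\tau,\tau']$ between consecutive change points that contains $g=\tau'-\tau-2h+1\ge1$ flat sites. We may ignore the two end segments and the first and last gaps, so that $\tau$ and $\tau'$ are sites. As $L\ge h$, only $\beta_\tau$ and $\beta_{\tau'}$ contribute to $\mu$ on the gap. Put
$$H=\max(|\mu_\tau|,|\mu_{\tau'}|).$$
Call the gap *steep* if $\min(|\mu_\tau|,|\mu_{\tau'}|)<(1-g/h)H$. This forces $g\le h-1$.

*Gaps that are not steep.* In such a gap, (2.1) gives $|\mu|\le|\mu_\tau|$ on the $2h-1$ sites after $\tau$, and $|\mu|\le|\mu_{\tau'}|$ on the $2h-1$ sites before $\tau'$. Take two successive gaps of this kind, $[\tau_1,\tau_1']$ and $[\tau_2,\tau_2']$. Apply Lemma A.5 with $x=0$, taking for $k$ whichever of $\tau_1'$ and $\tau_2$ has the larger $|\mu|$. With probability at least $c(0)$ there is a candidate in $[\tau_1',\tau_2]$.

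These intervals are disjoint, so there are at most $C(1+\mathrm Em)$ such gaps, and their flat sites are negligible. If $L\ge3h-1$, no gap is steep, and $W_L(q)\le Cq$ follows.

*Steep gaps.* Call the endpoint with $|\mu|=H$ the *peak*. Call the $2h-1$ interior sites next to the other endpoint the *floor*. On the floor, $|\mu|\le(1-g/h)H$.

Let $N(y)$ be the number of steep gaps with $(1-g/h)H\le y\le H$. Number them from left to right and form the triples $(1,2,3),(3,4,5),\dots$. Apply Lemma A.5 to the two outer floors and the middle peak of each triple. The enclosures are disjoint, so
$$N(y)\le C\{1+\mathrm EM(y)\}.\tag{A.3}$$
The same argument with $x=1$ shows that the steep gaps with $H\le1$ are negligible.

Put $\lambda=h/(h-1)$. Every steep gap with $y\le H\le\lambda y$ is counted in $N(y)$. Each of its flat sites $j$ competes with the peak, so $w(\{j\})\le2S(y/2)$. By Lemma A.3 and (A.3), these gaps together contribute at most
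$$C\min\{q,\,S(y/2)\}.$$
Sum over $y=1,\lambda,\lambda^2,\dots$, using (A.1) for $y\ge2U$. This gives $W_L(q)\le Cq\log U$.

The same sum gives a further bound. For $0<\eta<1/2$, the flat sites outside the steep gaps with $U^\eta<H\le U^{1-\eta}$ contribute at most
$$Cq(1+\eta\log U),\tag{A.4}$$
with $C$ independent of $\eta$.

### A.4. The upper bound in Theorem 1(b)

Here the noise is normal, $\eta\in(0,1/h)$ is fixed, and $q\to0$.

For a flat site $j$, let $\varrho_k=\operatorname{corr}(\xi_j,\xi_k)$. Let $\xi^*$ be an independent copy of $\xi_j$, and put $Z^*_k=Z_k+\varrho_k(\xi^*-\xi_j)$. Then $Z^*$ has the law of $Z$, is independent of $\xi_j$, and agrees with $Z$ at distance $2h$ or more from $j$. Let $E_j$ be the event that $|Z^*_k|>2U^{1-\eta}$ for some $k$ with $|k-j|<2h$. Call $j$ *moderate* if $|\mu_k|\le U^{1-\eta}$ for all such $k$.

**Lemma A.6.** *Let $j$ be moderate. Then $\mathbf P(E_j)\le4hS(U^{1-\eta})=o(1)$. For small $q$, if $E_j$ fails and $|\xi_j|\ge U$, then $j$ is a candidate, and every other candidate of $Z$ is a candidate of $Z^*$.*

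*Proof.* The first claim is a union bound. For $k\ne j$, either $\varrho_k=0$ and $Z_k=Z^*_k$, or $1/(2h)\le|\varrho_k|\le1-1/(2h)$. In the second case, $|Z_k-\varrho_k\xi_j|\le4U^{1-\eta}$. So for small $q$ we have $|Z^*_k|\le|Z_k|$ at all sites, and $|Z_k|<|\xi_j|$ at all competitors of $j$. Thus $j$ is a candidate. Any other candidate $k$ has $|k-j|\ge2h$, so $Z^*_k=Z_k$, and $k$ is a candidate of $Z^*$. ∎

Taking $\mu=0$ shows that $G(u)\sim S(u)$ uniformly over $u\ge U$. Since $\rho\le1/4$, it follows that $\bar F^{-1}(q)\ge U$ for small $q$, and
$$\mathbf P\{\bar F(|\xi_j|)\le t\}=\{1+o(1)\}\rho t\quad\text{uniformly over }0<t\le q.\tag{A.5}$$

Consider the steep gaps with $U^\eta<H\le U^{1-\eta}$. Suppose one has a flat site that is not moderate. Then some $k$ at distance less than $h$ from the gap has $|\mu_k|>U^{1-\eta}$. This site is on no floor of these gaps, so it lies strictly between the floors of the earlier ones and those of the later ones. The triple argument, with $k$ in place of the peak, shows that such gaps are negligible. Let $\mathcal F$ be the set of flat sites of the remaining gaps. By (A.3), $|\mathcal F|\le C(1+\mathrm Em)\log U$.

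*Step 1: the contribution of $\mathcal F$.* For $j\in\mathcal F$, let $m^*$ be the number of candidates of $Z^*$. Let $E_j'$ be the event that one of them is at distance less than $6h$ from $j$. The far candidates of $Z$ and $Z^*$ coincide.

Suppose $j$ is rejected and neither $E_j$ nor $E'_j$ occurs. By Lemma A.6, $j$ is the only near candidate. Then only the term $a=b=1$ of (A.2) is needed, and $m'=m^*$. In all cases $1+m^*\le8(1+m')$. Conditioning on $Z^*$ and using (A.5),
$$\phi(\{j\})\le\{1+o(1)\}\,\rho q\;\mathrm E\,\frac{1+C\mathbf 1_{E_j}+C\mathbf 1_{E_j'}}{1+m^*} .$$

Since $Z^*$ has the law of $Z$, the expectations involving $E'_j$ sum over $j$ to at most $C\,\mathrm E\{12hm/(1+m)\}\le C$. By the Cauchy–Schwarz inequality and Lemma A.2, those involving $E_j$ sum to $o(\log U)$. Hence
$$\sum_{j\in\mathcal F}\phi(\{j\})\le\{1+o(1)\}\,\rho q\,|\mathcal F|\,\mathrm E(1+m)^{-1}+o(q\log U).\tag{A.6}$$

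*Step 2: the size of $\mathcal F$.* Let $N_\eta(y)$ count the remaining gaps with $(1-g/h)H\le y\le H/(1+\eta)$. It vanishes unless $U^\eta/h\le y\le U$. When it is positive, form $\ell=\lfloor\{N_\eta(y)-1\}/2\rfloor$ triples as before.

A triple encloses a candidate if $|\xi|<\eta y/2$ on its outer floors and at its middle peak. Let $X$ be the number of triples for which this fails. Then $m\ge\ell-X$ and $\mathrm EX^2\le4hS(\eta y/2)\ell^2$. Lemma A.2 and (A.3) give, uniformly in $y$,
$$N_\eta(y)\,\mathrm E\frac1{1+m}\le2\,\mathrm E\frac{1+\ell}{1+m}\le2+2\,\mathrm E\frac X{1+m}\le2+o(1).$$

Put $\gamma=g_0/\log\{h/(h-g_0)\}$. Every gap has $g\ge g_0$, so convexity gives $g\le\gamma\log\{h/(h-g)\}$. Also $\log\{h/(h-g)\}\ge1/h$. Therefore
$$\int N_\eta(y)\frac{dy}y\ \ge\ \sum_{\text{gaps}}\Big\{\log\frac h{h-g}-\eta\Big\}\ \ge\ \frac{(1-h\eta)|\mathcal F|}\gamma .$$
It follows that $|\mathcal F|\,\mathrm E(1+m)^{-1}\le\{2+o(1)\}\gamma(1-h\eta)^{-1}\log U$.

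Combine this with (A.4) and (A.6). All error terms are uniform in $n$ and $\boldsymbol\theta$. Since $2\log U\sim\log\log(1/q)$, letting $\eta\to0$ proves the upper bound.

### A.5. The lower bounds

Fix a doubly infinite periodic sequence of jumps. Let $\bar m$, $\bar M(u)$ and $\bar V(u)$ be the expected numbers per period of candidates, of candidates of height at least $u$, and of flat candidates of height at least $u$.

**Lemma A.7.** *If $\bar F(u)<q\bar M(u)/\bar m$, then $\liminf_{n\to\infty}\mathrm{FDR}\ge\bar V(u)/\bar m$.*

*Proof.* The counts in successive periods are stationary and finitely dependent, so they obey the law of large numbers. With probability tending to one, $qM(u)/m\ge\bar F(u)$. All candidates of height at least $u$ are then rejected. Since $R\le m$, the claim follows. ∎

**Lemma A.8.** *Let $\Gamma$ be a run of at most $h$ flat sites, let $j\in\Gamma$, and let $u\ge6h^2$. Suppose that $|\mu_k|\le u/(8h)$ for $|k-j|<3h$. Suppose also that, for a fixed choice of sign,*
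$$\pm\operatorname{sign}(k-j)\,\mu_k>2h\quad\text{for all }k\notin\Gamma\text{ with }|k-j|\le h .$$
*Then $\Gamma$ contains a candidate of height at least $u$ with probability at least $cS(u)$.*

*Proof.* By symmetry take the sign $+$. The variable $\xi_j$ is the sum of the $2h$ terms $\varepsilon_{j+i}$ and $-\varepsilon_{j+1-i}$, $1\le i\le h$. Require that all these terms be nonnegative, that $\varepsilon_{j+1}$ be the largest, and that $\xi_j\ge u$. By symmetry and exchangeability, this has probability at least $4^{-h}S(u)/(2h)$. Require also that $|\varepsilon_i|\le1$ for all other $i$ with $|i-j|\le4h$. This costs a constant factor.

For $k\notin\Gamma$ with $|k-j|<3h$, write $Z_k=\xi_k'+e_k$, where $\xi'_k$ is the part of $\xi_k$ formed from the $2h$ terms. Then $|e_k-\mu_k|\le2h$ and $|e_k|<u/(2h)\le\varepsilon_{j+1}$. There are three cases.

- If $j<k\le j+h$, then $\varepsilon_{j+1}$ has coefficient $-1$ in $\xi'_k$. So $-\xi_j\le\xi'_k\le\xi_j-2\varepsilon_{j+1}$, and $e_k>0$.
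- If $j-h<k<j$, the coefficient is $+1$. So $-\xi_j+2\varepsilon_{j+1}\le\xi'_k\le\xi_j$, and $e_k<0$.
- Otherwise the coefficient is 0, and $|\xi_k'|\le\xi_j-\varepsilon_{j+1}$.

In each case $|Z_k|<\xi_j$. The maximizer of $|Z|$ on $\Gamma$ is therefore a candidate. ∎

Unless stated otherwise we take $u=\bar F^{-1}(q/30)$. Then $u\ge U$ by Lemma A.1, and $S(u)\ge G(u)=\rho q/30$.

*The case $L\le h-1$.* Put $K=K(q)$, $\Delta=2Q(1/K)=2U/K$ and $I=\lfloor K/(64h^2)\rfloor$. Both $\Delta$ and $I$ tend to infinity as $q\to0$. For $i=1,\dots,I$, place a jump $3i\Delta$ at $\tau_i=i(3h-1)$ and a jump $-(3i+1)\Delta$ at $\tau_i+h-1$. Place one very large jump $6h$ after the last of these, and start the pattern again $6h$ later.

With $\Lambda(d)=(h-|d|)_+$, we have for $-h\le d\le2h-2$
$$\mu_{\tau_i+d}=3i\Delta\{\Lambda(d)-\Lambda(d-h+1)\}-\Delta\Lambda(d-h+1).$$
At $d=h-1$ the absolute value is $3i\Delta(h-1)+h\Delta$. The other sites in this range compete with that site, and their $|\mu|$ is smaller by at least $\Delta$. For $i<I$, that site in turn competes with $\tau_{i+1}-1$. There $\mu=3(i+1)\Delta(h-1)$, which is larger by $(2h-3)\Delta\ge\Delta$.

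Hence each of these sites, except $\tau_I+h-1$, is a candidate with probability at most $2S(\Delta/2)=2/K$. Together they contribute less than 1 to $\bar m$. The remaining sites of the period lie in a run of length $12h$, so $\bar m\le7$. The very large jump ensures $\bar M(u)\ge1/2$, and Lemma A.7 applies.

On the ranges above, $|\mu|\le4hI\Delta\le U/(8h)$. For $2\le i\le I$, the flat site $\tau_i-h$ has $\mu\ge2\Delta$ on the $h$ sites to its right and $\mu\le-2\Delta$ on the $h$ sites to its left. Lemma A.8 gives $\bar V(u)\ge c(I-1)q$. Thus $W_L(q)\ge cqK(q)$.

*The case $h\le L\le3h-2$.* Let $1\le g\le h-1$, $\lambda>h/(h-g)$ and $x>0$. Place change points $2h+g-1$ apart, with alternating signs and with magnitudes
$$x,\ x\lambda,\ \dots,\ x\lambda^{I-1},\ x\lambda^I,\ x\lambda^{I-1},\ \dots,\ x\lambda,\tag{A.7}$$
repeated periodically.

Consider a site whose nearest jump has magnitude $x\lambda^i$. If it is not a change point, its $|\mu|$ is smaller than at that jump by at least $x\lambda^i$. If it is a change point and $i<I$, it has a competitor at distance $2h-1$ whose $|\mu|$ is larger by $\{(h-g)\lambda-h\}x\lambda^i$. By (A.1),
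$$\bar m\le1+C\sum_{i\ge0}S(cx\lambda^i)=1+o(1)\quad\text{as }x\to\infty,\text{ uniformly in }I.\tag{A.8}$$

Take $g=g_0$, so that the spacing is at least $L$. Take $x=U^\eta$ with $0<\eta<1/2$. Choose $I$ so large that $x\lambda^I\ge U$ and the largest jump gives $\bar M(u)\ge1-o(1)$. Lemma A.8 applies to at least $c\log U$ gaps per period. Lemma A.7 then gives $W_L(q)\ge cq\log U$.

For normal noise, take instead $u=\bar F^{-1}\{(1-\eta)q\}\ge U$. Lemma A.7 still applies for small $q$. Each period has $\{2+o(1)\}g_0(1-2\eta)\log U/\log\lambda$ moderate flat sites. By Lemma A.6, each is a candidate of height at least $u$ with probability at least
$$\{1-o(1)\}S(u)\ge\{1-o(1)\}(1-\eta)\rho q .$$
Letting $\eta\to0$ and $\lambda\downarrow h/(h-g_0)$ gives the lower bound in Theorem 1(b).

*The case $L\ge3h-1$.* Place equal, very large jumps $\max(L,6h)$ apart. Then $\bar m\le C$, and we take $u=\bar F^{-1}\{q/(4C)\}$ with $\bar M(u)\ge1/2$. A site midway between two jumps gives $\bar V(u)\ge G(u)\ge cq$. Lemma A.7 gives $W_L(q)\ge cq$.

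Together with Sections A.2–A.4, this proves Theorems 1 and 2. ∎

### A.6. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\varepsilon_i=\zeta_i+s\chi_i\zeta_i'$. Here $\zeta_i$ and $\zeta'_i$ are standard normal, $\chi_i$ is Bernoulli($p$), and all are independent. Call $i$ an outlier if $\chi_i=1$. Let $Z^0$ be the sequence (2.1) computed with $s=0$.

Choose $p$ small and then $u$ large, so that $h(1-p)^{8h}/(6h-4)>1/6$ and, for every $s$,
$$\bar F(u)\le30T(u)\le60h\big[2hp+\mathbf P\{|\mathcal N(0,2h)|\ge u\}\big]<q/6 .$$
Use the jumps (A.7) with $g=h-1$ and $\lambda=h+1$. We choose $I$, then $x$, then $s$ large.

Each candidate $j$ uses the observations in $(j-h,j+h]$, and these sets are disjoint. So the candidates that use an outlier number at most $2I(3h-2)p$ per period on average. At any site, $|Z_k|\ge|Z_k^0|$ with probability tending to one as $s\to\infty$. Thus a candidate that uses no outlier is a candidate of $Z^0$, except with vanishing probability. By (A.8), for large $x$ and $s$,
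$$\bar m\le2I(3h-2)p+2 .$$

Now take a gap with flat sites $\Gamma=\{j,\dots,j+h-2\}$. Suppose its left jump is negative and its right jump positive; the other case is symmetric. For $j\le i\le j+h-1$, consider the event that $i$ is an outlier, $\zeta'_i>0$, and no other outlier is within distance $4h$ of $i$. These $h$ events are disjoint, and each has probability $p(1-p)^{8h}/2$.

On such an event, the outlier adds $s\zeta_i'$ to $Z$ on $[i-h,i-1]$, where $\mu\le0$. It adds $-s\zeta_i'$ on $[i,i+h-1]$, where $\mu\ge0$. For large $s$, these $2h$ sites, which include $\Gamma$, have
$$|Z_k|=s\zeta'_i-|\mu_k|\pm(Z_k^0-\mu_k).$$
Those outside $\Gamma$ have $|\mu_k|\ge x$. At all other competitors of $\Gamma$, $Z$ does not depend on $s$. So $\Gamma$ contains a candidate of height at least $u$, with conditional probability as close to one as we please.

A period has $2I$ gaps. Up to a factor arbitrarily close to one,
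$$\frac{\bar V(u)}{\bar m}\ge\frac{Ihp(1-p)^{8h}}{2I(3h-2)p+2},$$
and this exceeds $1/6$ for large $I$. Since $\bar M(u)\ge\bar V(u)$ and $\bar F(u)<q/6$, Lemma A.7 applies. ∎

**Proof of Theorem 4.** (a) Each of the specified sites is a candidate with probability at least $\rho\ge1/(60h)$. Hence $n_h\le30(1+\mathrm Em)/\alpha$. Apply Lemma A.3(i) to the flat sites of each block.

(b) The proof of (A.2) holds with $\rho n$ in place of $m$ and $m'+b$. It gives $\phi(B)\le Cq/(\rho n)$. Sum over the blocks and use $2h\rho\ge1/30$.

(c) We follow the argument of Nguyen and Fithian (2025). For block $b$, let $r_b\ge1$ be the largest $r$ for which there are $r-1$ candidates with $T(|Z_k|)\le qr/n_h$, whose block indices differ by at least 3 from each other and from $b$. Then $r_b$ is independent of $Z$ on block $b$.

Suppose a site $j$ of this block belongs to a certificate $\mathcal C$. Then $|\mathcal C|\le r_b$, so $T(|Z_j|)\le qr_b/n_h$. Adding $j$ to the $r_b-1$ candidates above produces a certificate. At least $r_b$ sites are therefore rejected.

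Let $B$ be the set of flat sites of the block. We have $\mathbf P\{T(\max_B|\xi|)\le t\}\le t$ for all $t\ge0$. So the block contributes at most
$$\mathrm E\,\frac{\mathbf 1\{T(\max_B|\xi|)\le qr_b/n_h\}}{r_b}\le\frac q{n_h}$$
to the FDR. Summing over the blocks finishes the proof. ∎
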